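\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{{\rm pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bt}{\boldsymbol{\theta}}

\begin{document}

\title{How many change-points does Multivariate Isolate-Detect miss?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Multivariate Isolate-Detect (MID) algorithm discards the interval in which it has found a change-point, so a late detection leaves less data for the next one. We determine the effect of this dependence on the distribution of the estimated number of change-points. For changes in the mean or in the slope, in any dimension and for any aggregating norm, the probability of a correct count is, up to an explicit second-order error, the probability that a random tridiagonal matrix has all its eigenvalues below one. The matrix describes a string carrying independent random masses at the change-points. For the maximum norm, when each component changes at most once, the string gives the whole distribution of the count. For regularly occurring changes of critical size, the number of missed change-points then converges in law to an eigenvalue count of the Schr\"odinger operator with white-noise potential. We also obtain a closed formula for the proportion missed, and a two-thirds power law for the signal needed to miss none.
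\end{abstract}

\noindent{\bf Keywords:} Change-point detection; Isolate-Detect; high-dimensional setting; loaded string; random Schr\"odinger operator.

\section{Introduction}\label{sec:intro}
Simulation studies of multiple change-point procedures usually report the distribution of $\hat N-N$, the estimated minus the true number of change-points. The accompanying theory usually shows that this distribution concentrates at zero when the signal is strong enough. In this paper we ask what the distribution is when it does not concentrate. We do so for the Multivariate Isolate-Detect (MID) algorithm of \cite{AP}, in the model
\begin{equation}\label{eq:model}
\bX_t=\boldsymbol P(t)+\sum_{j=1}^N\bt_j\,u_{r_j}(t)+\be_t,\qquad u_b(t)=(t-b)^p\,1\{t>b\},\qquad t=1,\dots,T.
\end{equation}
The $\be_t$ are independent $\mathcal N(0,I_d)$ vectors, $\boldsymbol P$ is a polynomial of degree at most $p$, $N\ge1$, and the $\bt_j\in\R^d$ are non-zero. The case $p=0$ is Scenario (S1), changes in the mean, and $p=1$ is Scenario (S2), changes in the slope. We write $0=r_0<r_1<\dots<r_{N+1}=T$, $\delta=\min_j(r_j-r_{j-1})$ and $q=2p+1$.

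\cite{AP} prove that MID with the maximum norm is consistent when $\delta^{q/2}\min_j\|\bt_j\|_\infty$ exceeds a large multiple of $\{\log(Td^{1/4})\}^{1/2}$. The guarantees for univariate Isolate-Detect \citep{AF} and for related methods \citep{NOT,AL} have the same form. Signal conditions that are optimal up to constants are obtained by \cite{VFLR} for $d=1$, and by \cite{PCV} and \cite{MGT} in high dimensions. The closest results to ours concern the univariate mean. \cite{FMS} bound the probability of underestimating $N$, and \cite{FLS} approximate false positive probabilities of CUSUM scans. \cite{JW} find sharp leading constants for detection, and use the number of disjoint significant intervals as a lower confidence bound for $N$. Restarting a scan after each detection goes back at least to \cite{Ven}, and \cite{GIZ} study how a missed change harms later online detections. We know of no earlier limit law for the number of change-points that a restarted scan misses.

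The difficulty is that the detections are dependent: each starts where another stopped, and the order in which they occur depends on the data. We show that this dependence is captured by a string with \emph{independent} random masses at $r_1,\dots,r_N$. The norm, the dimension and the scenario enter only through the laws of the masses. The approximation is accurate to second order, which allows us to describe the critical window. There, with $\zeta$ the detection threshold, a miss is produced jointly by about $\zeta^{2/3}$ consecutive change-points.

Loaded strings and their tridiagonal matrices are classical \citep{GK}, and random masses were introduced by \cite{Dyson}. The white-noise Schr\"odinger operator and its density of states are due to \cite{FL}, \cite{Halperin} and \cite{FN}. Its role at the spectral edge of a weakly disordered chain is known from \cite{DG}, and its extreme eigenvalue was studied by \cite{McKean}. Our contribution is the reduction of MID to these objects, and the resulting laws for $\hat N$.

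Section \ref{sec:main} describes the string and states the theorems. Section \ref{sec:prac} discusses norms, thresholds and computation, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Methodology and Theory}\label{sec:main}
\subsection{Methodology}
An integer interval $I=[s,e]\subseteq[1,T]$ \emph{covers} the integer $b$ if $s+p\le b<e$. This is exactly when $u_b$ is not a polynomial of degree at most $p$ on $I$. In that case let $w_I^b$ be the residual of $u_b$ after least squares projection on such polynomials over $I$, extended by zero, and put $\psi_I^b=w_I^b/\|w_I^b\|_2$. We call the vectors $\pm\psi_I^b$ the \emph{contrasts} of $I$. They are the CUSUM vectors in (S1), and the slope contrasts of \cite{NOT} in (S2). We write $\bX(\psi)=\sum_t\psi(t)\bX_t$, and likewise $\be(\psi)$.

Let $L$ be any norm on $\R^d$, scaled so that $L\le\|\cdot\|_2$. The interval $I$ is \emph{significant} if $L(\bX(\psi))>\zeta$ for one of its contrasts. MID works on a current range $[s,e]$, initially $[1,T]$. It examines right-expanding intervals $[s,c]$ and left-expanding intervals $[c,e]$. In each family $c$ moves away from the fixed end, in steps of at most $\lambda\in\mathbb N$, until the range is exhausted. At the first significant interval, the \emph{detection interval}, it records one change-point and restarts on $[c,e]$ or $[s,c]$, respectively. It stops when neither family has a significant member, and $\hat N$ is the number of detections. Our results hold however the two families are interleaved.

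A noiseless example shows the mechanism. Put
\[
H(a,a')=\frac{aa'}{a+a'}.
\]
A univariate jump of size $\Delta$, seen with $a$ observations on its left and $a'$ on its right, is significant when $H(a,a')>\zeta^2/\Delta^2$. Let $\zeta^2/\Delta^2=30$, $\lambda=1$ and $T=400$, with jumps at $100$, $200$ and $300$. Each is easily significant between its neighbours, since $H(100,100)=50$. Scanning from the left, the algorithm stops at $143$ and then at $263$. It loses the third jump, because $H(38,100)<30$. If it takes the third jump second, it stops at $258$ and loses the middle one, because $H(58,58)<30$. The common reason is that the tridiagonal matrix of order three with entries $0.3\times(-1,2,-1)$ has the eigenvalue $0.3(2+\sqrt2)>1$.

In general, let $S=\{j_1<\dots<j_m\}\subseteq\{1,\dots,N\}$, $j_0=0$ and $j_{m+1}=N+1$. Define the symmetric tridiagonal matrix $K_S$ by
\[
x^\top K_Sx=\sum_{i=1}^{m+1}\frac{(x_i-x_{i-1})^2}{r_{j_i}-r_{j_{i-1}}},\qquad x_0=x_{m+1}=0.
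\]
For $h\in[0,\infty)^N$ and $D_S={\rm diag}(h_j:j\in S)$, put
\begin{equation}\label{eq:Lambda}
\Lambda_S(h)=\lambda_{\max}\big(D_S^{1/2}K_SD_S^{1/2}\big),\qquad M(h)=\max\{|S|:\Lambda_S(h)<1\},
\end{equation}
with $\Lambda_\emptyset=0$. We drop the subscript when $S=\{1,\dots,N\}$. The number $\Lambda_S(h)$ is the highest squared frequency of a string clamped at $0$ and $T$, with mass $1/h_j$ at $r_j$ for each $j\in S$. It equals $\lambda_{\max}(K_S^{1/2}D_SK_S^{1/2})$, so it is non-decreasing in each $h_j$.

The noise enters through the masses. Let $\bZ_1,\dots,\bZ_N$ be independent $\mathcal N(0,I_d)$ vectors, and set
\begin{equation}\label{eq:h}
A_j(\bz)=\inf\{a\ge0:L(a\bt_j+\bz)>\zeta\},\qquad h_j=\{qA_j(\bZ_j)^2\}^{1/q}.
\end{equation}
Thus $A_j$ is the amplitude at which a single test, made at a known location, first sees the $j$th change.

\subsection{Theory}
We assume that the threshold clears the noise by a margin $\omega$.
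\begin{itemize}
\item[(A1)] We have $\delta\ge10\lambda$, and there are $c_0>0$, $\alpha\in[0,1)$ and $\omega\ge\max\{2,c_0\sqrt{\log T}\}$ such that the event
$\Omega_0=\{L(\be(\psi))\le\zeta-\omega\text{ for all contrasts }\psi\}$
has probability at least $1-\alpha$.
\end{itemize}
Section \ref{sec:par} gives thresholds for which (A1) holds. Throughout, $C$ denotes a constant that depends on $c_0$ only and may change from line to line.

\subsubsection{General signals}
The first theorem makes no assumption on the sizes, directions or sparsities of the changes. It is proved in Appendix \ref{app:1}.

\begin{theorem}\label{thm:1}
Let the data follow \eqref{eq:model}, let (A1) hold, and let $h$ be as in \eqref{eq:h}. With $\eta=C\{\omega^{-2}\log(N\omega)+\lambda/\delta\}$,
\[
\Prob\{\Lambda(h)<e^{-\eta}\}-2\alpha-\frac2\omega\ \le\ \Prob(\hat N=N)\ \le\ \Prob\{\Lambda(h)<e^{\eta}\}+2\alpha+\frac2\omega .
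\]
\end{theorem}

For $d=1$ and $\omega\asymp\zeta$, the variables $\log h_j$ fluctuate on the scale $1/\omega$, whereas the first term of $\eta$ is $1/\omega^2$ up to a logarithm. The theorem therefore describes the shape of the transition from failure to success, as well as its position.

To count the misses we must follow the algorithm after a failure. We call the changes \emph{staggered} if the $\bt_j$ have disjoint supports, that is, if each component changes at most once. The next theorem is proved in Appendix \ref{app:2}.

\begin{theorem}\label{thm:2}
In the setting of Theorem \ref{thm:1}, let $L=\|\cdot\|_\infty$ and let the changes be staggered. Let $g:\{0,1,\dots\}\to[0,1]$ be non-decreasing, with increments at most $\beta\in[1/N,1]$. With $\eta=C\{\omega^{-2}\log(\beta N\omega)+\lambda/\delta\}$,
\[
\E\,g\{M(e^{\eta}h)\}-2\alpha-\frac2\omega\ \le\ \E\,g(\hat N)\ \le\ \E\,g\{M(e^{-\eta}h)\}+2\alpha+\frac2\omega .
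\]
\end{theorem}

Indicator functions $g$ give the distribution function of $\hat N$. The choice $g(m)=\min(m/N,1)$ gives the expected proportion detected, with an $\eta$ that does not depend on $N$.

\subsubsection{Regularly occurring change-points}
We now take every spacing and every change to be as small as a given $\delta$ and $\min_j\|\bt_j\|_\infty$ allow. All parameters, including $d$, may depend on $T$, and $T\to\infty$.
\begin{itemize}
\item[(A2)] We have $L=\|\cdot\|_\infty$ and $r_j=j\delta$ for $j\le N+1$, and each $\bt_j$ has one non-zero entry, of modulus $\Delta$. Moreover $\zeta\ge(1+c)\sqrt{2\log(Td)}$ for a fixed $c>0$, and $\lambda/\delta=o(\zeta^{-4/3})$.
\end{itemize}
Define
\begin{equation}\label{eq:scales}
\kappa=\Delta\{(\delta/4)^q/q\}^{1/2},\qquad n=(q\zeta/8)^{2/3},\qquad x_T=\sqrt n\,(\kappa-\zeta).
\end{equation}
Thus $\kappa=\Delta\sqrt\delta/2$ in (S1) and $\kappa=\Delta\delta^{3/2}/(8\sqrt3)$ in (S2). To leading order, $\kappa$ is the noiseless contrast obtained by cutting every segment at its midpoint.

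Let $\mathcal B$ be a standard Brownian motion. The Dirichlet operator $d^2/du^2+\mathcal B'$ on $(a,b)$ is defined by the quadratic form
\begin{equation}\label{eq:form}
\phi\mapsto-\int_a^b\mathcal B\,(\phi^2)'-\int_a^b(\phi')^2,\qquad\phi\in H_0^1(a,b).
\end{equation}
We use the following known facts \citep{Halperin,FN}. Almost surely its spectrum consists of simple eigenvalues $\mathcal E_1(a,b)>\mathcal E_2(a,b)>\cdots\to-\infty$. Sturm's oscillation theorem holds: the $k$th eigenfunction has $k$ nodal intervals, and on each of them the top eigenvalue is $\mathcal E_k(a,b)$. Finally, the count $\mathcal N_R(x)=\#\{k:\mathcal E_k(0,R)>x\}$ satisfies
\begin{equation}\label{eq:dos}
\lim_{R\to\infty}\frac{\E\,\mathcal N_R(x)}R=\varrho(x):=\Big\{\sqrt{2\pi}\int_0^\infty u^{-1/2}\exp\Big(2xu-\frac{u^3}6\Big)du\Big\}^{-1}.
\end{equation}

\begin{theorem}\label{thm:3}
Let the data follow \eqref{eq:model} and let (A2) hold.
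\begin{itemize}
\item[(i)] If $N/n\to R\in(0,\infty)$ and $x_T\to x\in\R$, then $\Prob(\hat N=N)\to\Prob\{\mathcal E_1(0,R)<x\}$. If in addition the changes are staggered, then
\[
N-\hat N\ \longrightarrow\ \mathcal N_R(x)\quad\text{in distribution.}
\]
\item[(ii)] If $N/n\to\infty$, $x_T\to x\in\R$ and the changes are staggered, then
\[
\frac nN\,\E(N-\hat N)_+\ \longrightarrow\ \varrho(x).
\]
\item[(iii)] Let $N/n\to\infty$ and $\log N=o(\zeta^2)$, and put $x^*_T=\{\frac38\log(N/n)\}^{2/3}$. Then $\Prob(\hat N=N)\to1$ if $\liminf x_T/x_T^*>1$, and $\Prob(\hat N=N)\to0$ if $\limsup x_T/x_T^*<1$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:3}. It is useful to compare MID with testing each change separately, at its true location and between the adjacent midpoints. At $\kappa=\zeta$ those tests miss about half of the changes. By (ii), MID misses a vanishing proportion of staggered changes, which in (S1) is asymptotic to $4\varrho(0)\zeta^{-2/3}\approx0.64\,\zeta^{-2/3}$. The reason is that an early detection passes its unused observations on to the next change-point.

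To miss nothing, the separate tests need $\kappa-\zeta$ to be about $\sqrt{2\log N}$. By (iii), the necessary and sufficient excess for MID is
\[
\kappa-\zeta\ \sim\ \Big(\frac9{8q\zeta}\Big)^{1/3}\Big(\log\frac Nn\Big)^{2/3}.
\]
This is $o(\sqrt{\log N})$ throughout the range of (iii), and it tends to zero when $\log N=o(\sqrt\zeta)$.

\section{Practicalities and variants}\label{sec:prac}
\subsection{Mean-dominant norms}
Every mean-dominant norm is covered by Theorem \ref{thm:1} after rescaling. For the two norms used by \cite{AP}, the amplitudes are explicit. On the event $L(\bZ_j)\le\zeta$,
\[
A_j(\bZ_j)=\min_{i:\theta_{j,i}\ne0}\frac{\zeta+\xi_i}{|\theta_{j,i}|}\quad\text{for }\|\cdot\|_\infty,\qquad
A_j(\bZ_j)=\frac{(\zeta^2-\chi^2_{d-1})^{1/2}+\xi}{\|\bt_j\|_2}\quad\text{for }\|\cdot\|_2 .
\]
In the first formula the $\xi_i$ are independent standard normal variables. In the second, $\xi$ is standard normal and independent of the chi-squared variable.

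\subsection{Choice of parameter values}\label{sec:par}
Let $\bZ\sim\mathcal N(0,I_d)$, and let $c>0$ be fixed. By Lemma \ref{lem:noise}(ii), for large $T$ the condition on $\Omega_0$ in (A1) holds with $\alpha=e^{-\omega^2/2}$ in either of the following cases:
\begin{itemize}
\item $L$ is arbitrary, $\zeta\ge\E L(\bZ)+(1+c)\sqrt{2\log T}$, and $\omega=(c/3)\sqrt{2\log T}$;
\item $L=\|\cdot\|_\infty$, $\zeta\ge(1+c)\sqrt{2\log(Td)}$, and $\omega=c\zeta/(3+3c)$.
\end{itemize}
The second case includes the thresholds in the theorems of \cite{AP}. It also shows that (A2) implies (A1) for large $T$, with $\omega\asymp\zeta$.

\subsection{Evaluating the string}
No eigenvalues need to be computed. For positive $h$, start from $y_0=0$ and set
\[
y_i=\min\Big\{r_j+\Big(\frac1{h_j}-\frac1{r_j-y_{i-1}}\Big)^{-1}:\ r_j-y_{i-1}>h_j\Big\},\qquad\min\emptyset=\infty .
\]
This is the earliest-finish rule for packing intervals $[r_j-a,r_j+a']$ with $H(a,a')\ge h_j$. By Lemma \ref{lem:string}(i) and (ii), $M(h)$ is the number of $i\ge1$ with $y_i<T$.

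\section{Conclusion}\label{sec:conc}
The restart rule of MID couples its detections in the way that a string couples its masses. This gives the probability of a correct count for every norm, and the law of the count for staggered changes under the maximum norm. Near the critical signal strength, the misses in a regular signal are counted by the spectrum of a random Schr\"odinger operator.

The results have limits. Without staggering, a missed change alters the contrast of the next one, and we have determined only $\Prob(\hat N=N)$. We have not studied the errors in the estimated locations. Finally, $\zeta$ grows slowly with $T$, so the limits in Theorem \ref{thm:3} are approached slowly. At moderate sample sizes the finite string \eqref{eq:Lambda} is the natural approximation, but we have not examined its accuracy numerically.

\appendix
\section{Auxiliary results}\label{app:0}
For $S=\{j_1<\dots<j_m\}$, \emph{arms of stretch $y$} are positive numbers $(a_j,a_j')_{j\in S}$ such that
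\[
a'_{j_{i-1}}+a_{j_i}\le y\,(r_{j_i}-r_{j_{i-1}}),\qquad i=1,\dots,m+1,\qquad a_0'=a_{N+1}=0 .
\]
We call $S$ \emph{resolvable} if $\Lambda_S(h)<1$. A \emph{run} $Q$ is a set of consecutive indices. We regard it as a string of its own, clamped at $r_{\min Q-1}$ and $r_{\max Q+1}$. Its matrix is a principal submatrix of $D^{1/2}KD^{1/2}$, and we write $\Lambda[Q]$ for its top eigenvalue.

\begin{lemma}\label{lem:string}
Let $h\in[0,\infty)^N$.
\begin{itemize}
\item[(i)] If arms of stretch $y$ satisfy $H(a_j,a'_j)\ge h_j$ for all $j\in S$, then $\Lambda_S(h)\le y$.
\item[(ii)] If $\Lambda_S(h)<y$, then some arms of stretch $y$ satisfy $H(a_j,a'_j)>h_j$ for all $j\in S$.
\item[(iii)] Subsets of resolvable sets are resolvable. If some indices are deleted, and a resolvable set is chosen in the string of each remaining maximal run, then the union of these sets is resolvable.
\item[(iv)] If $k$ disjoint, non-adjacent runs have $\Lambda[Q]\ge1$, then $M(h)\le N-k$.
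\end{itemize}
\end{lemma}
\begin{proof}
In (i) and (ii) we relabel so that $S=\{1,\dots,N\}$.

(i) By the Cauchy--Schwarz inequality, $(x_j-x_{j-1})^2/(a'_{j-1}+a_j)\le x_{j-1}^2/a'_{j-1}+x_j^2/a_j$, where terms involving $x_0$ or $x_{N+1}$ are omitted on the right. Summing gives $x^\top Kx\le y\sum_jx_j^2/H(a_j,a_j')$. Now put $x=D^{1/2}v$.

(ii) Increase $h$ slightly, so that it is positive and $\Lambda=\Lambda(h)<y$ still holds. Alternating the signs of the coordinates makes $K$ non-negative. The Perron--Frobenius theorem gives $x_1,\dots,x_N>0$ with
\[
h_j\Big(\frac{x_{j-1}+x_j}{r_j-r_{j-1}}+\frac{x_j+x_{j+1}}{r_{j+1}-r_j}\Big)=\Lambda x_j .
\]
The arms $a_j=y(r_j-r_{j-1})x_j/(x_{j-1}+x_j)$ and $a'_j=y(r_{j+1}-r_j)x_j/(x_j+x_{j+1})$ have stretch $y$, and $H(a_j,a_j')=yh_j/\Lambda>h_j$.

(iii) Use (ii) with a common $y<1$, restrict or concatenate the arms, and apply (i).

(iv) Let $S$ be resolvable. As in (ii), we may assume $h$ is positive. The submatrix on the union of the runs is block diagonal, so by interlacing $D^{1/2}KD^{1/2}$ has at least $k$ eigenvalues in $[1,\infty)$. Now consider the vectors $x$ for which $x_j$ is affine in $r_j$ between consecutive members of $S\cup\{0,N+1\}$. They form a space of dimension $|S|$. For non-zero $x$ in this space,
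$x^\top Kx=x_S^\top K_Sx_S<\sum_{j\in S}x_j^2/h_j\le x^\top D^{-1}x$.
Hence at least $|S|$ eigenvalues are below one, and $|S|\le N-k$.
\end{proof}

When $h_j=\infty$, we regard sets containing $j$ as not resolvable. By (iii), altering one coordinate of $h$ changes $M(h)$ by at most one.

Suppose that $I$ covers $r$ and that $\psi$ is a contrast of a subinterval of $I$. Then $\psi$ is orthogonal to the polynomials of degree at most $p$, and so
\begin{equation}\label{eq:nested}
\langle\psi,u_r\rangle=\|w_I^r\|_2\,\langle\psi,\psi_I^r\rangle .
\end{equation}
In particular, $\|w_I^r\|_2$ is non-decreasing in $I$. Let $\Psi(r,B)$ be the set of all contrasts with $|\psi(t)|\le B(1+|t-r|)^{-1/2}$ for every $t$.

\begin{lemma}\label{lem:geom}
Let $I=[b-a,b+a']$ cover $b$.
\begin{itemize}
\item[(i)] $H(a,a')\le(q\|w_I^b\|_2^2)^{1/q}\le H(a+1,a'+1)$.
\item[(ii)] Removing from $I$ an end-point at distance $m\ge4$ from $b$ multiplies $\|w_I^b\|_2^2$ by at least $1-3/m$.
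\item[(iii)] We have $\psi_I^b\in\Psi(b,C)$. If $I'$ covers $r$ and $|\langle\psi_I^b,\psi_{I'}^r\rangle|\ge\rho_0>0$, then $\psi_I^b\in\Psi(r,B)$, where $B$ depends only on $\rho_0$.
\end{itemize}
\end{lemma}
\begin{proof}
For $p=0$ we have $\|w_I^b\|_2^2=H(a+1,a')$, and (i) and (ii) are immediate. For $p=1$, a direct least squares computation gives
\[
3\|w_I^b\|_2^2=H(a,a')\,H(a+1,a'+1)\,\frac{2aa'+a+a'+2}{2(a+a'+1)} .
\]
The last factor is at least $H(a+\frac12,a'+\frac12)$. It is at most $H(a+1,a'+1)$, since that inequality reduces to $2aa'+2\le(a+a')^2$. This proves (i). Replacing $a$ by $a-1$ decreases all the denominators, and multiplies the product of the numerators by at least $(1-2/a)(1-1/a)$. This proves (ii), by symmetry in $a$ and $a'$.

For (iii), let $k=\min(a+1,a')$. One of $u_b(t)$ and $u_b(t)-(t-b)^p$ is non-zero on at most $k$ points of $I$, all within distance $k$ of $b$, and is bounded by $k^p$ on $I$. The projection matrix has entries bounded by $4/|I|$. Hence $|w_I^b(t)|\le k^p1\{|t-b|\le k\}+4k^{p+1}/|I|$ on $I$. Also $\|w_I^b\|_2\ge k^{p+1/2}/C$ by the formulas above. Therefore
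\[
|\psi_I^b(t)|\le\frac{C\sqrt k}{k+|t-b|}\le\frac C{(k+|t-b|)^{1/2}},
\]
which gives the first claim.

Put $m=|b-r|/k$, and suppose $m\ge4$. The set $\{t:|t-b|\le k\sqrt m\}$ has at most $3k\sqrt m$ points, each at distance at least $km/2$ from $r$. The squared norm of $\psi_{I'}^r$ on this set is thus at most $C/\sqrt m$. By the last display, so is the squared norm of $\psi_I^b$ on its complement. Hence $\rho_0\le Cm^{-1/4}$, and $m$ is bounded in terms of $\rho_0$. The second claim now follows from $1+|t-r|\le(1+m)(k+|t-b|)$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $T\ge20$.
\begin{itemize}
\item[(i)] Let $F:\R^d\to\R$ be $1$-Lipschitz, $0<\gamma\le1/2$ and $x\ge1$. With probability at least $1-e^{-x}$, all $\psi,\psi'\in\Psi(r,B)$ satisfy
\[
|F(\be(\psi))-F(\be(\psi'))|\le C_B(\|\psi-\psi'\|_2+\gamma)\{x+\log(\gamma^{-1}\log T)\}^{1/2},
\]
where $C_B$ depends only on $B$.
\item[(ii)] For $x>0$, with probability at least $1-e^{-x^2/2}$, all contrasts satisfy
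\[
L(\be(\psi))\le\E L(\bZ)+\sqrt{2\log T}+C\sqrt{\log\log T}+x.
\]
For the maximum norm, the first two terms may be replaced by $\sqrt{2\log(Td)}$.
\end{itemize}
\end{lemma}
\begin{proof}
Every contrast is affine on each of at most four intervals that partition $[1,T]$. The contrasts therefore form a VC-subgraph class of bounded index. Such a class is covered by $Cu^{-C}$ balls whose radius is $u$ times the $L_2$ norm of an envelope, for $0<u<1$ \citep[Theorem 2.6.7]{VW}. So $\Psi(r,B)$ is covered by $(C_B\sqrt{\log T}/u)^C$ Euclidean balls of radius $u\le2$.

For the increments we use the rotation argument of Maurey and Pisier \citep{Pisier}. Let $\varphi\le\frac\pi2\|\psi-\psi'\|_2$ be the angle between $\psi$ and $\psi'$. Put $\boldsymbol Y_v=\bZ\cos v+\bZ'\sin v$, where $\bZ$ and $\bZ'$ are independent standard normal vectors. The increment has the law of $\int_0^\varphi\langle\nabla F(\boldsymbol Y_v),\dot{\boldsymbol Y}_v\rangle\,dv$. Since $\dot{\boldsymbol Y}_v$ is standard normal and independent of $\boldsymbol Y_v$, Jensen's inequality bounds its moment generating function at $y$ by $e^{y^2\varphi^2/2}$.

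Dudley's chaining bound now shows, for $u\in[\gamma,2]$ and $y\ge1$, that all increments over distances at most $u$ are bounded by $C_Bu\{y+\log(\gamma^{-1}\log T)\}^{1/2}$ with probability at least $1-e^{-y}$. A union bound over dyadic $u$ gives (i).

Chaining also gives $\E\max_{\psi\in\Psi(b,C)}L(\be(\psi))\le\E L(\bZ)+C\sqrt{\log\log T}$. This maximum is a $1$-Lipschitz function of the noise. Gaussian concentration, Lemma \ref{lem:geom}(iii) and a union bound over $b$ give (ii). For the maximum norm, apply the case $d=1$ and take the union over the coordinates as well.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $\tau$ and $\tau'$ be random vectors in $[0,\infty]^N$, the second with independent coordinates. Let $\Phi$ be bounded and non-increasing, with oscillation at most $\beta$ in each coordinate.
\begin{itemize}
\item[(i)] If $\Prob(\tau_j\le y\mid\tau_1,\dots,\tau_{j-1})\le\Prob(\tau_j'\le y)+\gamma$ for all $j$ and $y$, then $\E\Phi(\tau)\le\E\Phi(\tau')+N\beta\gamma$.
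\item[(ii)] If $\Prob(\tau_j>y\mid\tau_1,\dots,\tau_{j-1})\le\Prob(\tau_j'>y)$ for all $j$ and $y$, then $\E\Phi(\tau)\ge\E\Phi(\tau')$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $\tau'$ independent of $\tau$, and replace $\tau_j$ by $\tau_j'$ in the order $j=N,\dots,1$. At each replacement, condition on the other arguments of $\Phi$ and integrate the hypothesis over the level sets of the resulting monotone function.
\end{proof}

\section{Proof of Theorem \ref{thm:1}}\label{app:1}
Steps 1 to 3 hold for any $\ell\in[\log\omega,\log(T\omega)]$ and are used again in Appendix \ref{app:2}. In Steps 4 and 5 we take $\ell=\log(N\omega)$.

\begin{proof}
{\bf Step 1: A score for each change-point.} Let $\mathcal C=\{\bz:L(\bz)\le\zeta-\omega\}$. On $\{L\le\zeta\}$, the amplitude $A_j(\bz)$ is the largest $a\ge0$ with $L(a\bt_j+\bz)\le\zeta$. It is therefore concave there, and it is positive on $\mathcal C$.

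Let $\bz,\bz'\in\mathcal C$ and $x=\|\bz-\bz'\|_2>0$. The point $\bz''=\bz'+\omega(\bz'-\bz)/x$ has $L(\bz'')\le\zeta$, and $\bz'=(\omega\bz+x\bz'')/(\omega+x)$. Concavity gives $A_j(\bz')\ge A_j(\bz)/(1+x/\omega)$. Thus $\log A_j$ is $1/\omega$-Lipschitz on $\mathcal C$.

Let $F_j$ be the composition of $\log A_j$ with the Euclidean projection on $\mathcal C$. It is $1/\omega$-Lipschitz on $\R^d$. Put $G_j=(qe^{2F_j})^{1/q}$ and $\tilde h_j=G_j(\bZ_j)$. Contrasts of the $N$ disjoint intervals $[r_j-1,r_j+1]$ give independent standard normal vectors, all of which lie in $\mathcal C$ on $\Omega_0$. Therefore
\begin{equation}\label{eq:htilde}
\Prob(\tilde h\ne h)\le\Prob(\bZ_j\notin\mathcal C\text{ for some }j)\le\alpha .
\end{equation}
For a contrast $\psi$, define the score
\[
W_j(\psi)=\log\langle\psi,u_{r_j}\rangle-F_j(\be(\psi)),
\]
with value $-\infty$ if $\langle\psi,u_{r_j}\rangle\le0$. For $I$ covering $r_j$, put $H_j(I)=(q\|w_I^{r_j}\|_2^2)^{1/q}$ and
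\begin{equation}\label{eq:score}
W_j(I):=W_j(\psi_I^{r_j})=\frac q2\log\frac{H_j(I)}{G_j(\be(\psi_I^{r_j}))}.
\end{equation}
On $\Omega_0$, an interval that covers no change-point is not significant. An interval that covers only $r_j$ is significant if and only if one of its contrasts has $W_j(\psi)>0$. Different detection intervals cover disjoint sets of points. So on $\Omega_0$ we have $\hat N\le N$, and equality forces each detection interval to cover exactly one change-point.

{\bf Step 2: The score is almost monotone.} Let $\eta_0=C\ell/\omega^2$. We claim that there is an event $\Omega_j$, with $\Prob(\Omega_j^c)\le e^{-\ell}$, on which the following holds. For every $I$ covering $r_j$, and every contrast $\psi$ of a subinterval of $I$ with $\rho=\langle\psi,\psi_I^{r_j}\rangle>0$,
\begin{equation}\label{eq:mono}
W_j(I)-\eta_0+2\log\rho\ \le\ W_j(\psi)\ \le\ W_j(I)+\eta_0 .
\end{equation}
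By \eqref{eq:nested}, it suffices to show that
\begin{equation}\label{eq:incr}
|F_j(\be(\psi))-F_j(\be(\psi_I^{r_j}))|\le\log(1/\rho)+\eta_0 .
\end{equation}
There are at most $2T^3$ contrasts. By Gaussian concentration, outside an event of probability $e^{-\ell}/2$, the left side of \eqref{eq:incr} never exceeds $C\sqrt{\log(T\omega)}/\omega$. This is at most a constant $C_1$, by (A1), which settles the case $\rho\le e^{-C_1}$.

For larger $\rho$, Lemma \ref{lem:geom}(iii) places both contrasts in $\Psi(r_j,B)$, with $B$ depending only on $c_0$. Apply Lemma \ref{lem:noise}(i) to $\omega F_j$, with $\gamma=1/\omega$ and $x=\ell+1$, and note that $\log\log T\le C\ell$. Outside a further event of probability $e^{-\ell}/2$, the left side of \eqref{eq:incr} is at most
\[
C\Big(\|\psi-\psi_I^{r_j}\|_2+\frac1\omega\Big)\frac{\sqrt\ell}\omega\ \le\ \frac12\|\psi-\psi_I^{r_j}\|_2^2+\eta_0\ =\ 1-\rho+\eta_0 .
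\]
Since $1-\rho\le\log(1/\rho)$, the claim follows.

{\bf Step 3: Two scans from a fixed start.} Put $\eta_1=2\eta_0-2\log(1-6/\delta)$. Fix $s$, and consider only those intervals $[s,e]$ that cover $r_j$.
\begin{itemize}
\item Let $e_j^-(s)$ be the first $e$ for which $[s,e]$ contains an interval $I$ covering $r_j$ with $W_j(I)>-\eta_1$. Put $\tau_j^-(s)=H_j([s,e_j^-(s)])$. Both are infinite if there is no such $e$.
\item Let $e_j^+(s)$ be the first $e$ with $W_j([s,e])>\eta_0$, or infinity if there is none. Put $\tau_j^+(s)=\max\{H_j([s,e]):e<e_j^+(s)\}$, with $\max\emptyset=0$.
\end{itemize}
These conventions also cover $s=\infty$. Both $e_j^\pm(s)$ are stopping times, and they use no noise before time $s$. For every $y\ge0$,
\begin{align}
\Prob\{\tau_j^-(s)\le y\}&\le\Prob\{e^{-2\eta_0-2\eta_1}\tilde h_j\le y\}+e^{-\ell},\label{eq:minus}\\
\Prob\{\tau_j^+(s)>y\}&\le\Prob\{e^{2\eta_0}\tilde h_j>y\}.\label{eq:plus}
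\end{align}
For \eqref{eq:minus}, let $I$ be the longest $[s,e]$ with $H_j(I)\le y$. On $\Omega_j\cap\{\tau_j^-(s)\le y\}$, inequality \eqref{eq:mono} gives $W_j(I)>-\eta_0-\eta_1$. For \eqref{eq:plus}, let $I$ be the shortest $[s,e]$ with $H_j(I)>y$. If $\tau_j^+(s)>y$, then $W_j(I)\le\eta_0$. In both cases the event is empty if there is no such $I$. Otherwise $I$ is deterministic, so $\be(\psi_I^{r_j})$ is standard normal, and \eqref{eq:score} gives the bound.

The right sides of \eqref{eq:minus} and \eqref{eq:plus} do not depend on $s$. This is why the masses can be taken to be independent.

{\bf Step 4: The upper bound.} Work on $\Omega=\bigcap_{j=0}^N\Omega_j$, whose complement has probability at most $\alpha+1/\omega$, and suppose $\hat N=N$. Enlarge the detection intervals so that they fill $[1,T]$ and consecutive ones share exactly one end-point. By Step 1 and \eqref{eq:mono}, the $j$th enlarged interval has score $W_j>-\eta_0$.

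Each shared end-point is at distance at least $\delta/2$ from one of the two change-points concerned. Remove it from the interval of that change-point. By \eqref{eq:nested} and Lemma \ref{lem:geom}(ii), the contrasts at $r_j$ before and after the removals have inner product $\rho\ge1-6/\delta$. By \eqref{eq:mono}, we obtain a partition of $[1,T]$ into intervals $I_j$ that cover $r_j$ and satisfy $W_j(I_j)>-\eta_1$.

Define, on the whole sample space,
\[
\sigma_0=0,\qquad\sigma_j=e_j^-(\sigma_{j-1}+1),\qquad\tau_j=\tau_j^-(\sigma_{j-1}+1).
\]
When the partition exists, induction gives $\sigma_j\le\max I_j$. The arms $a_j=r_j-\sigma_{j-1}$ and $a_j'=\sigma_j-r_j+1$ then have stretch $1+1/\delta$, and $H(a_j,a_j')\ge\tau_j$ by Lemma \ref{lem:geom}(i). Lemma \ref{lem:string}(i) gives $\Lambda(\tau)\le1+1/\delta$.

The noise after the stopping time $\sigma_{j-1}$ is independent of the past. So \eqref{eq:minus} holds for $\tau_j$ conditionally on $\tau_1,\dots,\tau_{j-1}$, and Lemma \ref{lem:swap}(i) gives
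\[
\Prob(\hat N=N)\le\Prob\{\Lambda(\tilde h)\le(1+1/\delta)e^{2\eta_0+2\eta_1}\}+\alpha+2/\omega .
\]
With \eqref{eq:htilde}, this is the upper bound.

{\bf Step 5: The lower bound.} Now define
\[
\sigma_0=0,\qquad\sigma_j=e_j^+(\sigma_{j-1}+\lambda),\qquad\tau_j=\tau_j^+(\sigma_{j-1}+\lambda),
\]
and suppose $\Lambda(\tau)<1-2\lambda/\delta$. Lemma \ref{lem:string}(ii) gives arms with $H(a_j,a_j')>\tau_j$ and $a'_{j-1}+a_j\le r_j-r_{j-1}-2\lambda$.

We claim that $\sigma_j\le r_j+\lceil a_j'\rceil$. If this holds for $j-1$, then $\sigma_{j-1}+\lambda\le r_j-a_j$. The interval $I=[\sigma_{j-1}+\lambda,r_j+\lceil a_j'\rceil]$ therefore covers $r_j$, and $H_j(I)\ge H(a_j,a_j')>\tau_j$. By the definition of $\tau_j^+$, the claim holds for $j$.

So the intervals $I_j=[\sigma_{j-1}+\lambda,\sigma_j]$ all exist. They cover $r_j$, they satisfy $W_j(I_j)>\eta_0$, and $\min I_{j+1}=\max I_j+\lambda$. On $\Omega$, inequality \eqref{eq:mono} shows that every interval which contains $I_j$ and covers no other change-point is significant.

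Suppose the current range of MID contains $I_k,\dots,I_m$ and covers no change-points other than $r_k,\dots,r_m$. This is true at the start, with $k=1$ and $m=N$. The first right-expanding interval that contains $I_k$ ends before $\max I_k+\lambda$. It thus covers only $r_k$, and is significant. The same applies to the first left-expanding interval that contains $I_m$.

A detection therefore occurs, inside one of these two intervals. It covers a change-point, which must be $r_k$ or $r_m$, respectively. The new range contains the remaining $I_j$, and covers only their change-points. By induction $\hat N=N$. Finally, \eqref{eq:plus} and Lemma \ref{lem:swap}(ii) give
\[
\Prob(\hat N=N)\ge\Prob\{\Lambda(\tilde h)<(1-2\lambda/\delta)e^{-2\eta_0}\}-\alpha-1/\omega ,
\]
and \eqref{eq:htilde} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{app:2}
\begin{proof}
Take $\ell=\log(\beta N\omega)$ in Steps 1 to 3 of Appendix \ref{app:1}. Let $V$ be the number of $j\ge1$ for which $\Omega_j$ fails, so that $\beta\,\E V\le1/\omega$.

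{\bf Step 1: Separation of the components.} Let $U_j$ be the support of $\bt_j$. The set $\mathcal C$ is now a cube, and projection on it acts coordinatewise. Hence $F_j$, $W_j$, $e_j^\pm$ and $\tau_j^\pm$ depend only on the coordinates in $U_j$. The $U_j$ are disjoint. So on $\Omega_0$, an \emph{arbitrary} interval is significant if and only if $W_j(\psi)>0$ for one of its contrasts $\psi$ and some $r_j$ that it covers.

Put $\lambda^-=1$ and $\lambda^+=\lambda$. For either sign, define nodes by $\sigma_0=0$ and
\[
\sigma_i=\min_je_j^\pm(\sigma_{i-1}+\lambda^\pm).
\]
Let $N^\pm$ be the number of $i\ge1$ with $\sigma_i<\infty$, and for these let $k_i$ be the least minimising index. Let $s_j$ be $\lambda^\pm$ plus the last node not exceeding $r_j$, and put $\tau_j^\pm=\tau_j^\pm(s_j)$. Since $\sigma_{i-1}<r_{k_i}<\sigma_i$, the $k_i$ are strictly increasing and $s_{k_i}=\sigma_{i-1}+\lambda^\pm$.

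For $k\ge j$ we always have $e_k^\pm>r_j$. So $s_j$, like $\tau_1^\pm,\dots,\tau_{j-1}^\pm$, is a function of the noise in the coordinates $U_1\cup\dots\cup U_{j-1}$. That noise is independent of the noise in $U_j$. Hence \eqref{eq:minus} and \eqref{eq:plus} again hold conditionally.

{\bf Step 2: The upper bound.} Take the minus sign and work on $\Omega_0$. Assign to each detection interval an index $j$ as in Step 1, and discard the intervals for which $\Omega_j$ fails. At least $\hat N-V$ remain. Enlarging and trimming them as in Step 4 of Appendix \ref{app:1} gives as many disjoint intervals, each with $W_j>-\eta_1$ for its own $j$. By induction, $\sigma_i$ does not exceed the right end of the $i$th of these. So $N^-\ge\hat N-V$.

The arms $r_{k_i}-\sigma_{i-1}$ and $\sigma_i-r_{k_i}+1$ show that $\Lambda_S(\tau^-)\le1+1/\delta$ for $S=\{k_1,\dots,k_{N^-}\}$. Therefore
\begin{equation}\label{eq:up}
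\hat N\le M\{\tau^-/(1+2/\delta)\}+V\quad\text{on }\Omega_0 .
\end{equation}

{\bf Step 3: The lower bound.} Take the plus sign. Let $S=\{j_1<\dots<j_m\}$ satisfy $\Lambda_S(\tau^+)<1-2\lambda/\delta$, and take arms from Lemma \ref{lem:string}(ii). We claim that $\sigma_i\le r_{j_i}+\lceil a'_{j_i}\rceil$. If this holds for $i-1$, then $\sigma_{i-1}+\lambda\le r_{j_i}-a_{j_i}$. If $\sigma_i\le r_{j_i}$, there is nothing to prove. Otherwise $s_{j_i}=\sigma_{i-1}+\lambda$, and the argument in Step 5 of Appendix \ref{app:1} gives $\sigma_i\le e^+_{j_i}(s_{j_i})\le r_{j_i}+\lceil a'_{j_i}\rceil$. Thus $N^+\ge|S|$.

Among the $N^+$ intervals $[\sigma_{i-1}+\lambda,\sigma_i]$, keep those for which $\Omega_{k_i}$ holds. On $\Omega_0$, every interval that contains a kept interval is significant, by \eqref{eq:mono} and Step 1. So MID makes a detection whenever its range contains a kept interval. The detection occurs no later than the first member of the same family that contains a kept interval. Kept intervals are at distance at least $\lambda$ from each other, so the range loses at most one of them per detection. Therefore
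\begin{equation}\label{eq:low}
\hat N\ge M\{\tau^+/(1-2\lambda/\delta)\}-V\quad\text{on }\Omega_0 .
\end{equation}

The function $g\circ M$ is non-increasing, with oscillation at most $\beta$ in each coordinate. Apply $g$ to \eqref{eq:up} and \eqref{eq:low}, and take expectations. The event $\Omega_0^c$ contributes at most $\alpha$, and $V$ contributes at most $1/\omega$. Lemma \ref{lem:swap} contributes at most $N\beta e^{-\ell}=1/\omega$, and \eqref{eq:htilde} at most $\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:3}}\label{app:3}
\begin{proof}
By Section \ref{sec:par}, Theorems \ref{thm:1} and \ref{thm:2} apply with $\omega\asymp\zeta\asymp n^{3/2}$ and $\alpha=e^{-\omega^2/2}$. Outside an event of probability $\alpha$,
\begin{equation}\label{eq:hreg}
h_j=\frac\delta4\Big(\frac{\zeta+\xi_j}\kappa\Big)_+^{2/q},
\end{equation}
where the $\xi_j$ are independent standard normal variables. We use \eqref{eq:hreg} from now on. All additive errors in probabilities and expectations are then $O(1/\zeta)=o(1/n)$. Multiplying $h$ by $e^{\pm\eta}$ amounts to multiplying $\kappa$ by $e^{\mp q\eta/2}$, which replaces $x_T$ by
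\begin{equation}\label{eq:shift}
x_T\{1+O(\eta)\}+O(n^2\eta).
\end{equation}

{\bf Step 1: Linearisation.} For $v\in\R^{\mathbb Z}$, write $\|\nabla v\|^2=\sum_j(v_{j+1}-v_j)^2$. Let $\mu=n^{3/2}=q\zeta/8$. For a run $Q$, put
\[
E[Q]=\max_v\Big\{\sum_j\xi_jv_j^2-\mu\|\nabla v\|^2\Big\},
\]
where here and below the maximum is over unit vectors supported on $Q$. Suppose that $\nu=\max_{j\in Q}|\xi_j|/\zeta+|Q|^{-2}$ is small. Substituting $x_j=(-1)^jv_j$ in the Rayleigh quotient gives
\[
\kappa\,\Lambda[Q]^{q/2}=\zeta\max_v\Big\{\frac{1-\frac14\|\nabla v\|^2}{\sum_jv_j^2(1+\xi_j/\zeta)^{-2/q}}\Big\}^{q/2}.
\]
Comparison with the discrete sine vector shows that the maximisers in both displays have $\|\nabla v\|^2=O(\nu)$. For such $v$, the last power equals $1+\sum_j\xi_jv_j^2/\zeta-\frac q8\|\nabla v\|^2+O(\nu^2)$. Hence
\begin{equation}\label{eq:lin}
\sqrt n\,\big(\kappa\Lambda[Q]^{q/2}-\zeta\big)=\sqrt n\,E[Q]+O\Big(\frac{\max_{j\in Q}\xi_j^2}n+\frac{n^2}{|Q|^4}\Big).
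\end{equation}
We have $\Lambda[Q]<1$ if and only if the left side of \eqref{eq:lin} is less than $x_T$.

{\bf Step 2: Proof of (i).} Here $n^2\eta\to0$, so by \eqref{eq:shift} it suffices to show that $N-M(h)$ converges in law to $\mathcal N_R(x)$ whenever $x_T\to x$. We pass to the limit in the quadratic forms, in the manner of \cite{RRV}. Realise the variables as $\xi_j=\sqrt n\{\mathcal B(j/n)-\mathcal B((j-1)/n)\}$, and fix a continuous path $\mathcal B$.

Let $Q$ be runs with $\min Q/n\to a$ and $\max Q/n\to b>a$. To a unit vector $v$ on $Q$, associate the piecewise linear function $\phi$ with $\phi(j/n)=\sqrt n\,v_j$. Summation by parts gives
\[
\sqrt n\Big\{\sum_j\xi_jv_j^2-\mu\|\nabla v\|^2\Big\}=-\int\mathcal B\Big(\frac{\lfloor nu\rfloor}n\Big)(\phi^2)'(u)\,du-\int(\phi')^2,
\]
and $\int\phi^2=1-(6n^2)^{-1}\int(\phi')^2$. Sampling smooth functions with compact support in $(a,b)$ shows that $\liminf\sqrt nE[Q]\ge\mathcal E_1(a,b)$.

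The first integral is at most $2\sup_{[0,b+1]}|\mathcal B|\,\|\phi'\|_2$ in modulus, so the maximisers are bounded in $H^1$. Along subsequences they converge uniformly, and weakly in $H^1$, to a function in $H_0^1(a,b)$ of unit $L_2$ norm. The first integral then converges, and $\int(\phi')^2$ is lower semicontinuous. Thus $\sqrt nE[Q]\to\mathcal E_1(a,b)$. The remainder in \eqref{eq:lin} tends to zero by the continuity of $\mathcal B$.

Fix $k\ge1$, and let $0=a_0<\dots<a_k=R$ be the zeros of the $k$th eigenfunction on $(0,R)$. Delete the indices $\lfloor na_i\rfloor$, $1\le i<k$. For each of the $k$ remaining runs, the left side of \eqref{eq:lin} tends to $\mathcal E_k(0,R)$. If $\mathcal E_k(0,R)<x$, Lemma \ref{lem:string}(iii) gives $N-M(h)\le k-1$ eventually. If $\mathcal E_k(0,R)>x$, Lemma \ref{lem:string}(iv) gives $N-M(h)\ge k$ eventually.

It remains to exclude ties. Write $\mathcal B(u)$ as a Brownian bridge plus the independent term $u\mathcal B(R)/R$. By \eqref{eq:form}, that term adds $\mathcal B(R)/R$ to every eigenvalue. So $\mathcal E_k(0,R)$ has an everywhere positive density, and $N-M(h)\to\mathcal N_R(x)$ almost surely. Theorems \ref{thm:1} and \ref{thm:2} give (i).

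{\bf Step 3: Proof of (ii).} Apply Theorem \ref{thm:2} with $g(m)=\min(m/N,1)$ and $\beta=1/N$. Again $n^2\eta\to0$, so it suffices to show that $(n/N)\,\E\{N-M(h)\}\to\varrho(x)$.

Fix $R$, put $m=\lceil Rn\rceil$, and delete the multiples of $m$. For the $i$th remaining run, let $Y_i$ be its length minus the size of the largest resolvable set of its own string. Then
\begin{equation}\label{eq:add}
\sum_i(Y_i-2)\ \le\ N-M(h)\ \le\ \sum_i(Y_i+1).
\end{equation}
The upper bound is Lemma \ref{lem:string}(iii). For the lower bound, intersect a largest resolvable set with a run, and drop the first and last members. The arms of the other members are then arms for the string of that run.

By Step 2, the variables $Y_i$ of the complete runs converge in law to $\mathcal N_R(x)$. We show that all the $Y_i$ are uniformly integrable. Move along a run until the indices passed first have $\Lambda[\cdot]\ge1$, delete the last of them, and begin a new attempt. By Lemma \ref{lem:string}(iii), $Y_i$ is at most the number of deletions. Extend $(h_j)$ to an infinite independent sequence. Independently of earlier attempts, each attempt then survives $\lceil n\rceil$ indices with a probability that tends to $\Prob\{\mathcal E_1(0,1)<x\}>0$. Since $\lceil R\rceil$ such attempts exhaust the run, $Y_i$ is dominated by a fixed negative binomial variable for large $T$.

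Taking expectations in \eqref{eq:add}, every limit point of $(n/N)\,\E\{N-M(h)\}$ is within $2/R$ of $\E\,\mathcal N_R(x)/R$. Let $R\to\infty$ and use \eqref{eq:dos}.

{\bf Step 4: Proof of (iii).} Put $R=N/n$, $z=\sqrt{2\log R}$ and $E=E[\{1,\dots,N\}]$. Then $z\to\infty$ and $z=o(\mu)$. Both $n^2\eta$ and the remainder in \eqref{eq:lin} are $O_P(n^{-1}\log R)+o_P(1)$, which is $o_P(x_T^*)$ because $\log R=o(n^3)$. It therefore suffices to prove that $\sqrt nE/x_T^*\to1$ in probability. This is the lattice analogue of the leading term in \cite{McKean}. We give a direct proof, since $R$ and $n$ grow together.

The sharp inequality of \cite{Nagy} states that $\int\phi^4\le3^{-1/2}\|\phi\|_2^3\|\phi'\|_2$ for $\phi\in H^1(\R)$, with equality for dilates of the hyperbolic secant. It yields
\[
\Theta(z,\mu):=\sup_{\|\phi\|_2=1}\{z\|\phi\|_4^2-\mu\|\phi'\|_2^2\}=\max_{y\ge0}\{3^{-1/4}z\sqrt y-\mu y^2\}=\Big(\frac{3z^2}{16}\Big)^{2/3}\mu^{-1/3}.
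\]
Since $\sqrt n\,\Theta(z,\mu)=x_T^*$, we must show that $E/\Theta(z,\mu)\to1$. Fix $\gamma\in(0,1)$.

{\bf Step 4.1: Lower bound for $E$.} Choose a smooth, compactly supported $\phi$ with $\|\phi\|_2=1$ and $\|\phi\|_4^2-\|\phi'\|_2^2\ge(1-\gamma)\Theta(1,1)$. Let $l=(\mu/z)^{2/3}$, so that $l\to\infty$ and $l=o(n)$. The unit vector $v$ proportional to $(\phi(j/l))_j$ satisfies $\|v\|_4^2\sim l^{-1/2}\|\phi\|_4^2$ and $\|\nabla v\|^2\sim l^{-2}\|\phi'\|_2^2$.

For large $T$, at least $R$ translates of $v$ have disjoint supports in $\{1,\dots,N\}$. For these, the variables $\sum_j\xi_jv_j^2/\|v\|_4^2$ are independent and standard normal, so their maximum is at least $\{1-o_P(1)\}z$. As $zl^{-1/2}=\mu l^{-2}=z^{4/3}\mu^{-1/3}$, we obtain $E\ge\{1-\gamma-o_P(1)\}\Theta(z,\mu)$.

{\bf Step 4.2: Upper bound for $E$.} We first localise with a partition of unity. Let $m=\lceil n\rceil$ and $\chi_k(j)=\cos\{\pi(j-km)/(2m)\}1\{|j-km|<m\}$. Then $\sum_k\chi_k^2=1$ and $\sum_k\chi_k(j)\chi_k(j+1)=\cos\{\pi/(2m)\}$. For a unit vector $v$ it follows that $\sum_k\|\nabla(\chi_kv)\|^2\le\|\nabla v\|^2+\pi^2/(4m^2)$. Therefore
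\[
E\le\max_QE[Q]+\frac{\pi^2\mu}{4m^2},
\]
where the maximum is over $O(R)$ fixed runs of length less than $2m$.

On such a run, Kolmogorov's inequality shows that all partial sums of $\xi$ are bounded by $2\sqrt m$ in modulus with probability at least $1/2$. By the Gaussian isoperimetric inequality \citep{Borell}, the Euclidean $z'$-neighbourhood of a set of probability at least $1/2$ has probability at least $1-e^{-z'^2/2}$. Take $z'=(1+\gamma)z$. With probability tending to one, on every run we can write $\xi=\xi'+\xi''$, where $\xi'$ has partial sums bounded by $2\sqrt m$ and $\|\xi''\|_2\le z'$.

Let $v$ be a unit vector on the run, and $y=\|\nabla v\|$. Summation by parts gives $\sum_j\xi_j'v_j^2\le4\sqrt m\,y$. The linear interpolant $\phi$ of $v$ has $\|\phi\|_2\le1$, $\|\phi'\|_2=y$ and $\|\phi\|_\infty^2\le y$. Hence
\[
\sum_jv_j^4\le\int\phi^4+\int|(\phi^4)'|\le\frac y{\sqrt3}+4y^2,
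\]
and so $\sum_j\xi_j''v_j^2\le z'(3^{-1/4}\sqrt y+2y)$. Splitting $\mu y^2$ in the proportions $1-\gamma$ and $\gamma$, we obtain
\[
E\le\Theta\big(z',(1-\gamma)\mu\big)+\frac{(2\sqrt m+z')^2}{\gamma\mu}+\frac{\pi^2\mu}{4m^2}.
\]
The last two terms are $O(\mu^{-1/3}+z^2/\mu)$. This is $o\{\Theta(z,\mu)\}$, because $z\to\infty$ and $z=o(\mu)$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\end{document}
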